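# Any Good for One, One Good for All: Individual EFX and Group WEF1 for Two Groups with Group-Common Additive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When indivisible goods are divided among agents who belong to fixed groups, fairness can be demanded both between agents and between groups. Scarlett, Teh and Zick showed that, under identical additive valuations, individual envy-freeness up to any good ($i$-EFX) is compatible with group weighted envy-freeness up to one good ($g$-WEF1), where each group is weighted by its size. We ask whether this remains true when the groups disagree. Assuming that the members of each group share an additive valuation, we prove that a complete allocation satisfying both properties exists (i) for two groups of arbitrary sizes, and (ii) for any number of equal-size groups with at most two distinct valuations. For integer values, both allocations can be computed in pseudo-polynomial time. The first result strengthens Mahara's theorem that EFX allocations exist for two additive valuations. For any number of groups of any sizes, we also obtain both properties with a partial allocation whose unallocated goods, taken together, no agent envies.

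## 1 Introduction

Indivisible resources are often divided among people who also judge the outcome as members of a group. Suppose that two departments share a stock of equipment. Researchers in the same department have the same needs, but the needs of the departments differ. Each researcher compares her bundle with everyone else's, and each department compares what it receives per member with what the other receives.

Scarlett, Teh and Zick [2023] formalized these two demands as *individual* envy-freeness ($i$-EF) and *group* weighted envy-freeness ($g$-WEF). If all agents have the same additive valuation, they obtain $i$-EFX together with $g$-WEF1. If valuations are only *group-common*, that is, identical within each group, they weaken the individual guarantee to envy-freeness up to one good ($i$-EF1). Their reason is that the existence of EFX allocations is itself open in that generality.

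This reason does not apply to two groups, because EFX allocations exist whenever there are only two additive valuations [Mahara, 2020]. We therefore ask:

> *When two groups disagree about the goods, must we give up EFX between individuals in order to be fair between the groups?*

There is a real tension. EFX allows every member of one group to envy every member of the other, and these envies add up. The group condition, however, forgives just one good for the entire group. With identical valuations, one can cancel the envies by permuting the bundles of any EFX allocation. With two valuations, a bundle may be acceptable to only one group, and permuting no longer suffices.

### 1.1 Our Contributions

We show that EFX need not be given up. All our results assume group-common additive valuations and weights equal to group sizes.

In Section 3.2, we prove that two groups of arbitrary sizes always admit a complete $i$-EFX and $g$-WEF1 allocation (Theorem 3.8). Our algorithm tries to improve the group that is next in a weighted picking order. The main observation is that a failed attempt certifies enough slack to improve the other group out of turn.

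In Section 3.3, we obtain the same guarantee for any number of groups, provided that they have equal sizes and at most two distinct valuations (Theorem 3.10). Both algorithms run in pseudo-polynomial time for integer values. In Section 3.4, we drop the restrictions on the groups, at the cost of leaving an unenvied set of goods unallocated (Theorem 3.11).

The group guarantee in Theorems 3.8 and 3.10 cannot be strengthened to "up to any good", even for two equal-size groups with identical valuations [Scarlett et al., 2023, Proposition 3.2].

### 1.2 Related Work

The closest result is Theorem 3.5 of Scarlett et al. [2023], described above. Lucet et al. [2026] extend it to hierarchies of groups, and Deligkas et al. [2026] obtain a version for equal-size groups. All three results combining EFX among all agents with group WEF1 assume identical valuations. They allow any number of groups, so our two-group theorem complements them. Wang et al. [2025] instead measure group fairness with a central allocator's valuation, and Bu et al. [2023] study EF1 allocations in which a prioritized group has no envy towards the remaining agents.

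EFX was introduced by Caragiannis et al. [2019]. Without group constraints, complete EFX allocations exist for identical valuations [Plaut and Roughgarden, 2020], for two additive valuations [Mahara, 2020], and for three [Prakash HV et al., 2025]. They need not exist beyond additive valuations [Akrami et al., 2026]. These existence results do not control the total envy between groups.

We borrow several tools. Minimal envied subsets and unenvied pools are due to Chaudhury et al. [2021], and the exchange in Lemma 3.3 is Mahara's. The weighted picking order is from Chakraborty et al. [2021a], and we analyze it by an integral, as Wu et al. [2023] do for chores. Passing a new bundle down that order is the usual resource-monotonicity argument for picking sequences (see Chakraborty et al. [2021b]). Measuring a bundle by its excess over the poorest bundle is the "representative good" idea of Scarlett et al. Two round robins in opposite orders are used by Aziz et al. [2022].

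## 2 Preliminaries

There are $n$ agents $p_1,\dots,p_n$ and a set $G$ of $m$ goods. The agents are partitioned into nonempty groups $T_1,\dots,T_\ell$, with weights $w_k=|T_k|$. All members of a group have the same nonnegative additive valuation. Except in Section 3.3, we denote the valuation of $T_k$ by $u_k$.

An *allocation* $\mathcal A=(A_1,\dots,A_n)$ consists of disjoint, possibly empty bundles of goods. It is *complete* if their union is $G$. We write $B_k$ for the union of the bundles held by members of $T_k$.

An allocation is *$i$-EFX* if, for every $p_i\in T_k$, every agent $p_j$ and every $g\in A_j$,
$$u_k(A_i)\ge u_k(A_j\setminus\{g\}).$$
This includes goods of value zero. It is *$g$-WEF1* if, for all $k\ne k'$ with $B_{k'}\neq\emptyset$, some $g\in B_{k'}$ satisfies
$$\frac{u_k(B_k)}{w_k}\ge \frac{u_k(B_{k'}\setminus\{g\})}{w_{k'}}.$$
For integer values, *pseudo-polynomial* means polynomial in $n$, $m$ and the largest value of a good. When $k\in\{1,2\}$, we write $\bar k=3-k$.

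**Example 2.1.** Let both groups have size $w\ge2$. There are $2w$ goods $a_1,\dots,a_{2w}$ worth $1$ to everyone, and $w$ goods $b_1,\dots,b_w$ worth $1$ to $T_1$ and $0$ to $T_2$.

Let $\mathcal A$ give one $b$-good to each member of $T_1$ and two $a$-goods to each member of $T_2$. This allocation is $i$-EFX. It is not $g$-WEF1, since $u_1(B_1)=w$ and $u_1(B_2)=2w$.

For $w=2$, both properties hold if $T_1$ instead receives the bundles $\{a_1,b_1\},\{b_2\}$ and $T_2$ receives $\{a_2,a_3\},\{a_4\}$.

## 3 $i$-EFX and $g$-WEF1 Allocations

Scarlett et al. permute the bundles of an EFX allocation, while Mahara repeatedly makes Pareto improvements. Neither operation can repair an arbitrary EFX allocation.

**Proposition 3.1.** *For every $w\ge2$, there is an instance with two groups of size $w$ and a complete $i$-EFX allocation $\mathcal A$ with the following property. In every $i$-EFX allocation that permutes the bundles of $\mathcal A$, or leaves no agent worse off than $\mathcal A$, eliminating the envy of $T_1$ requires removing $w$ goods from $B_2$.*

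*Proof.* Take $\mathcal A$ from Example 2.1. If a permutation gives a $b$-good to a member of $T_2$, she has value $0$ and violates EFX towards a pair of $a$-goods. If no agent is worse off, every member of $T_2$ needs two $a$-goods. In either case $T_2$ holds all the $a$-goods, so $u_1(B_2)-u_1(B_1)\ge w$. ∎

We will therefore maintain group fairness while the bundles are being formed.

### 3.1 Thresholds and Turns

**Lemma 3.2.** *In Theorems 3.8 and 3.10, it suffices to treat positive integer values.*

*Proof.* Both fairness notions are expressed by inequalities $a\,u(X)\ge b\,u(Y)$ with $a,b\in\{1,\dots,n\}$. Given a nonnegative integer valuation $u$, put $u'(g)=(nm+1)u(g)+1$. If $a\,u(X)<b\,u(Y)$, then
$$a\,u'(X)\le(nm+1)\,a\,u(X)+nm<(nm+1)\,b\,u(Y)\le b\,u'(Y).$$
Thus an allocation that is fair for the modified valuations is fair for the original ones. Rational valuations can be scaled to integers. For real valuations, take rational approximations converging to them. Some allocation is fair for infinitely many approximations, and hence in the limit, as both notions are closed conditions. ∎

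Our algorithms keep a *threshold* $t_k\ge0$ for each valuation $u_k$. A set $X$ of goods is *desired* if $u_k(X)>t_k$ for some $k$. It is *trim* if none of its proper subsets is desired. Every desired set has a trim desired subset, found by deleting goods for as long as the set stays desired. A trim set stays trim when thresholds increase, and it satisfies
$$u_k(X)-t_k\le u_k(g)\qquad\text{for all $k$ and all } g\in X. \tag{1}$$
In particular, an allocation is $i$-EFX if all its bundles are trim and every agent with valuation $u_k$ receives value at least $t_k$.

The next lemma restates the exchange of Mahara [2020] in these terms.

**Lemma 3.3.** *Suppose there are two valuations. Let $P_1,P_2$ be disjoint, let $g\notin P_1\cup P_2$, and let $Z_k\subseteq P_k\cup\{g\}$. Suppose that, for $k=1,2$,*
$$u_k(P_k)=t_k,\qquad u_{\bar k}(P_k)\le t_{\bar k},\qquad u_k(Z_k)\le t_k,\qquad u_{\bar k}(Z_k)>t_{\bar k}.$$
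*Then one can find disjoint trim sets $Y_1,Y_2\subseteq P_1\cup P_2$ with $u_k(Y_k)>t_k$ and $u_{\bar k}(Y_k)\le t_{\bar k}$ for $k=1,2$.*

*Proof.* Since $Z_k$ is desired and $P_k$ is not, $Z_1\cap Z_2=\{g\}$. The sets $P_k'=(P_k\cup Z_{\bar k})\setminus Z_k$ therefore partition $P_1\cup P_2$. For either valuation $u$,
$$u(P_k')=u(P_k)+u(Z_{\bar k})-u(Z_k).$$
We have $u_k(Z_{\bar k})>t_k\ge u_k(Z_k)$, so $u_k(P_k')>t_k$. Likewise $u_{\bar k}(Z_{\bar k})\le t_{\bar k}<u_{\bar k}(Z_k)$, so $u_{\bar k}(P_k')<t_{\bar k}$. Let $Y_k$ be a trim desired subset of $P_k'$. ∎

To compare groups, give $T_k$ exactly $w_k$ *turns*, the $r$-th of which has time $(r-1)/w_k$. Number all turns $1,\dots,n$ in order of time, with a fixed tie-breaking rule.

**Lemma 3.4.** *Let $k\ne k'$. Let $c_1,\dots,c_{w_k}$ be nonnegative and $d_1,\dots,d_{w_{k'}}$ be real. Suppose that $c_r\ge d_s$ whenever the $r$-th turn of $T_k$ precedes the $s$-th turn of $T_{k'}$. Then*
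$$\frac1{w_k}\sum_{r=1}^{w_k}c_r\ \ge\ \frac1{w_{k'}}\sum_{s=2}^{w_{k'}}d_s .$$

*Proof.* Put $d_{w_{k'}+1}=0$. For $x\in[0,1)$, let $r=\lfloor xw_k\rfloor+1$ and $s=\lfloor xw_{k'}\rfloor+2$. Then $(r-1)/w_k\le x<(s-1)/w_{k'}$, so $c_r\ge d_s$. Integrate over $x$. ∎

### 3.2 Two Groups

Let $\ell=2$, and let all values be positive integers. We account for envy towards a bundle in one of two ways. Either the bundle sits on a turn and is paid for by earlier turns, or it is offset by bundles that the envious group values below its threshold.

**Definition 3.5 (State).** Consider integer thresholds $t_1,t_2\ge0$ and at most $n$ disjoint trim bundles, where empty bundles are allowed and counted separately. Each bundle is held by one group, and $u_k(X)\ge t_k$ whenever $T_k$ holds $X$. Some bundles are *placed*, each on one turn of the group holding it. A turn may carry several bundles or none.

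A bundle $X$ held by $T_k$ is

- *poor* if $u_k(X)=t_k$;
- *contested* if $u_{\bar k}(X)>t_{\bar k}$;
- *listed* if it is contested and placed;
- *spare* if it is contested and not placed.

The *level* $\lambda_i$ of a turn $i$ of $T_k$ is the maximum of $t_k$ and the $u_k$-values of the bundles on it. These data form a *state* if the following conditions hold.

- **(S1)** Each turn carries at most one listed bundle.
- **(S2)** If turn $j$ carries a listed bundle $X$, then $\lambda_i\ge u_k(X)$ for each $k$ and each turn $i<j$ of $T_k$.
- **(S3)** For each $k$, we have $\sum_X\big(u_{\bar k}(X)-t_{\bar k}\big)\le0$, where the sum is over the unlisted bundles held by $T_k$.

A state is *full* if each $T_k$ holds exactly $w_k$ bundles. A turn is *open* if it carries no listed bundle. The *potential* of a state is
$$\Phi=(n+1)(t_1+t_2)-\#\{\text{poor bundles}\}.$$

To *raise* $t_k$ is to replace it by the smallest $u_k$-value of a bundle held by $T_k$. We use three facts.

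**(F1)** *Raising $t_k$ preserves a state, creates no spare bundle, can open only turns of $T_{\bar k}$, and does not decrease $\Phi$.* Indeed, levels do not fall, and the existing terms in (S3) do not increase. A bundle that ceases to be listed is held by $T_{\bar k}$ and contributes a nonpositive term to (S3). If $t_k$ changes, the first term of $\Phi$ grows by at least $n+1$.

**(F2)** *Removing a poor or unplaced bundle, or adding an unplaced bundle, preserves (S1) and (S2).* This is because no level changes. Moreover, (S3) holds automatically for a group with no spare bundle.

**(F3)** *A full state in which both groups hold a poor bundle has an open turn.* Otherwise, each turn carries exactly one bundle, and that bundle is listed. Let the last turn belong to $T_k$ and carry $X$. A poor bundle of $T_{\bar k}$ lies on an earlier turn $i$. Then $\lambda_i=t_{\bar k}<u_{\bar k}(X)$, contradicting (S2).

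The owner of the first open turn can always absorb another bundle.

**Lemma 3.6.** *Suppose that the first open turn of a state belongs to $T_k$. Each of the following can be done so as to yield a state with the same thresholds and no larger number of poor bundles.*

*(a) If $T_k$ holds a spare bundle $Y$, reduce the number of spare bundles by one, keeping the same bundles and the number held by each group.*

*(b) If $Y$ is a trim set of unallocated goods with $u_k(Y)>t_k$, add $Y$ to the bundles, so that $T_k$ holds one more bundle and $T_{\bar k}$ holds as many as before.*

*Proof.* In (b), if $u_{\bar k}(Y)\le t_{\bar k}$, give $Y$ to $T_k$ unplaced. In all remaining cases, $u_k(Y)\ge t_k$ and $u_{\bar k}(Y)>t_{\bar k}$.

Let $j$ be the first open turn. Call $Y$ and the listed bundles on turns $1,\dots,j-1$ *moving*. Carry $Y$ along these turns in order. At each turn, its owner compares the carried bundle with the moving bundle already there, keeps the one it values more, and passes on the other. Place the final carried bundle on turn $j$. Each moving bundle is now held by the owner of its turn. All moving bundles meet both thresholds, and the groups hold the required numbers of bundles.

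Each turn up to $j$ has exactly one moving bundle, and its other bundles are uncontested. This gives (S1).

No level has fallen, so (S2) needs checking only for a moving bundle $X$. Consider a turn before the final position of $X$. If it precedes the turn on which $X$ was originally listed, the old condition (S2) applies. Otherwise, its owner passed on $X$ and kept a bundle at least as valuable.

Every new term in (S3) comes from a moving bundle that is now uncontested, and so is nonpositive. In (a), the old positive term for $Y$ disappears. Thus (S3) holds. All moving bundles are placed, so none is spare.

Finally, an old bundle that changes hands was contested, so it is not poor for its new holder. In (b), the new bundle $Y$ exceeds both thresholds and is not poor either. ∎

We can now state the algorithm. Except within Lemma 3.6, a bundle that a group receives is left unplaced. The goods of a discarded or replaced bundle become unallocated unless they are reused.

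---

**Algorithm 1: Attempt and Offset**

Start with $t_1=t_2=0$ and $w_k$ empty, unplaced bundles for each $T_k$. While some good $g$ is unallocated, perform the following iteration.

1. **Prepare.** Raise both thresholds. While the owner of the first open turn holds a spare bundle, apply Lemma 3.6(a) and raise both thresholds again. Call the resulting state $\Sigma$. Name the groups so that $T_1$ owns its first open turn, and choose a poor bundle $P_k$ of each $T_k$.

2. **Attempt.** Discard $P_1$, and set $Q=P_1\cup\{g\}$ and $P=P_2$. While $u_1(Q)>t_1$, choose a trim desired set $Z\subseteq Q$ and apply the first applicable rule. Rules A1–A3 end the iteration.
   - **A1.** If $u_1(Z)>t_1$, add $Z$ by Lemma 3.6(b).
   - **A2.** If $T_2$ holds a spare bundle $Y$, replace it by $Z$. Then add $Y$ by Lemma 3.6(b).
   - **A3.** If $P$ is contested, move it to $T_1$ and give $Z$ to $T_2$.
   - **A4.** Otherwise, $T_2$ replaces $P$ by $Z$. Set $Q\leftarrow(Q\setminus Z)\cup P$, raise $t_2$, and let $P$ be a poor bundle of $T_2$.

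3. **Offset.** If the attempt ends with $u_1(Q)\le t_1$, restore $\Sigma$, including its thresholds. Choose a trim desired set $Z_2\subseteq P_2\cup\{g\}$ and apply the first applicable rule.
   - **B1.** If $u_2(Z_2)>t_2$, then $T_2$ replaces $P_2$ by $Z_2$.
   - **B2.** If $P_1$ is contested, discard $P_2$, move $P_1$ to $T_2$, and give $Z_2$ to $T_1$.
   - **B3.** Otherwise, let $Z_1$ be the first set $Z$ chosen in the attempt. Replace $P_1,P_2$ by the sets $Y_1,Y_2$ from Lemma 3.3.

At the end, give the bundles held by each group to its members, one each.

---

Intuitively, $T_1$ is entitled to the next contested bundle. However, trimming the goods available to it may produce a bundle that only $T_2$ desires. Rule A4 recycles such bundles through $T_2$. If this drains the value of $Q$ for $T_1$, then the uncontested bundles of $T_2$ must have been worth little to $T_1$ from the outset. Rule B1 spends that slack, and it is the only rule that creates a spare bundle.

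**Proposition 3.7.** *For positive integer values, Algorithm 1 terminates in pseudo-polynomial time with a full state in which all goods are allocated.*

*Proof.* The initial data form a full state. We show that every iteration turns a full state into a full state of strictly larger potential.

*Preparation.* By (F3), an open turn exists whenever the algorithm asks for one. By (F1) and Lemma 3.6(a), this phase ends after at most $n$ applications of the lemma and does not decrease $\Phi$. In $\Sigma$, both groups hold a poor bundle and $T_1$ has no spare bundle.

*The attempt.* We claim that the following invariant holds whenever the loop condition is tested:

> The data form a state with $\Phi>\Phi(\Sigma)$, in which the groups hold $w_1-1$ and $w_2$ bundles. Group $T_1$ has no spare bundle and owns the first open turn. The threshold $t_1$ is as in $\Sigma$, the goods of $Q$ are unallocated, and $P$ is a poor bundle of $T_2$.

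Initially this follows from (F2), since discarding $P_1$ removes a poor bundle and can open only a turn of $T_1$.

Rule A1 yields a full state by Lemma 3.6(b), without decreasing $\Phi$. If A1 does not apply, then $u_1(Z)\le t_1$ and $u_2(Z)>t_2$. Hence $Z$ is neither poor nor contested when $T_2$ holds it.

In A2, replacing $Y$ by $Z$ exchanges a positive term of (S3) for a nonpositive one and affects no turn. The set $Y$ is now unallocated, is trim, and has $u_1(Y)>t_1$. So Lemma 3.6(b) again yields a full state without decreasing $\Phi$.

In A3 and A4, neither group has a spare bundle. In A3, we have $u_1(P)>t_1$ and $u_2(P)=t_2$, so $P$ is neither poor nor contested when $T_1$ holds it. By (F2), we obtain a full state, and $\Phi$ increases.

In A4, an uncontested poor bundle is replaced by an uncontested bundle that is not poor. This preserves the state, opens no turn, and increases $\Phi$. By (F1), raising $t_2$ then restores the invariant.

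Since $t_k\le u_k(G)$ throughout, $\Phi$ is bounded and the attempt terminates. If it ends with A1, A2 or A3, we are done.

*A failed attempt.* Suppose instead that the loop ends with $u_1(Q)\le t_1$. It ran at least once, because $u_1(P_1\cup\{g\})>t_1$, and every pass used A4. The first pass shows that, in $\Sigma$, neither group has a spare bundle, $P_2$ is uncontested, and
$$u_1(Z_1)\le t_1,\qquad u_2(Z_1)>t_2. \tag{2}$$

Let $h$ be the number of uncontested bundles of $T_2$ in $\Sigma$, and let $U$ be their union. Whether a bundle of $T_2$ is contested depends only on $t_1$, which is fixed during the attempt. Rule A4 thus keeps the number of these bundles equal to $h$, and only moves goods between them and $Q$.

At the end of the attempt, $P_1\cup\{g\}\cup U$ is therefore partitioned into $Q$ and $h$ uncontested bundles of $T_2$. Each of these $h+1$ sets has $u_1$-value at most $t_1$. Subtracting $u_1(P_1)=t_1$ gives
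$$u_1(U\cup\{g\})\le h\,t_1. \tag{3}$$

*The offset.* We are back in $\Sigma$. By (F2), each of B1–B3 preserves (S1) and (S2).

After B1, group $T_2$ has exactly $h$ unlisted bundles, all contained in $U\cup\{g\}$. So (3) gives (S3), even if $Z_2$ is contested. One poor bundle has disappeared.

If B1 does not apply, then
$$u_2(Z_2)\le t_2,\qquad u_1(Z_2)>t_1. \tag{4}$$
In B2, we also have $u_2(P_1)>t_2$ and $u_1(P_1)=t_1$. Thus $Z_2$ and $P_1$ are neither poor nor contested for their new holders.

In B3, both $P_1$ and $P_2$ are poor and uncontested. Together with (2) and (4), this verifies the hypotheses of Lemma 3.3. The bundles $Y_1,Y_2$ are again neither poor nor contested. After either B2 or B3, there is no spare bundle, so (S3) holds, and two poor bundles have disappeared.

Every iteration therefore increases $\Phi$. The potential is an integer between $-n$ and $(n+1)V$, where $V=u_1(G)+u_2(G)$. Hence there are $O(nV)$ iterations, each with $O(nV)$ passes through the attempt loop. Every other step takes polynomial time. ∎

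This leads to our main result.

**Theorem 3.8.** *For two groups of arbitrary sizes with group-common additive valuations, there is a complete allocation that is $i$-EFX and $g$-WEF1. For integer values, it can be computed in pseudo-polynomial time.*

*Proof.* By Lemma 3.2 and Proposition 3.7, it suffices to show that a full state gives a fair allocation. Its bundles are trim and meet their holders' thresholds, so it is $i$-EFX.

Fix $k$ with $B_{\bar k}\ne\emptyset$. Let $c_r\ge 0$ be the level of the $r$-th turn of $T_k$, minus $t_k$. Let $d_s=u_k(X)-t_k$ if the $s$-th turn of $T_{\bar k}$ carries a listed bundle $X$, and let $d_s=0$ if that turn is open. By (S2), these numbers satisfy the hypothesis of Lemma 3.4.

Distinct turns carry distinct bundles, and every bundle of $T_k$ is worth at least $t_k$ to $T_k$. This gives the first inequality below. The second follows from (S1) and (S3):
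$$u_k(B_k)\ge w_kt_k+\sum_r c_r,\qquad u_k(B_{\bar k})\le w_{\bar k}t_k+\sum_s d_s.$$
Lemma 3.4 now yields
$$\frac{u_k(B_k)}{w_k}\ \ge\ t_k+\frac1{w_{\bar k}}\sum_{s\ge2}d_s\ \ge\ \frac{u_k(B_{\bar k})-d_1}{w_{\bar k}}.$$
If $d_1=0$, any good of $B_{\bar k}$ may be removed. Otherwise, take any good $g$ in the listed bundle on the first turn of $T_{\bar k}$. By (1), $d_1\le u_k(g)$, which proves $g$-WEF1. ∎

### 3.3 Equal-Size Groups with Two Valuations

Now suppose that every group has size $w$, that $\ell_1$ groups have valuation $u_1$, and that the other $\ell_2$ have valuation $u_2$. We call the groups with valuation $u_k$ *side $k$*. We assume $\ell_1,\ell_2\ge1$. The remaining case, that of identical additive valuations, is Theorem 3.5 of Scarlett et al. [2023], which gives a complete $i$-EFX and $g$-WEF1 allocation in polynomial time.

The offset above is no longer enough, because the slack and the envied bundle might end up in different groups. Instead, we control how many bundles can be passed between the sides.

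Let all values be positive integers. A *marking* consists of integer thresholds $t_1,t_2\ge0$ and disjoint trim bundles, of which side $k$ holds $\ell_kw$. Some bundles are *marked*, and $f_k$ denotes the number of marked bundles held by side $k$. We require the following.

- **(M1)** An unmarked bundle $X$ of side $k$ has $u_k(X)\ge t_k$ and $u_{\bar k}(X)\le t_{\bar k}$.
- **(M2)** A marked bundle $X$ has $u_1(X)\ge t_1$ and $u_2(X)\ge t_2$.
- **(M3)** Some integer $q\ge0$ satisfies $q\ell_k\le f_k\le(q+1)\ell_k$ for both $k$.

**Proposition 3.9.** *For positive integer values, a marking in which all goods are allocated can be computed in pseudo-polynomial time.*

*Proof.* Call a bundle $X$ *$k$-poor* if $u_k(X)=t_k$ and $X$ is either marked or held by side $k$. Define
$$\Psi=(2n+1)(t_1+t_2)-\#\{(X,k):X\text{ is $k$-poor}\}.$$
Start with zero thresholds and empty unmarked bundles. Since $t_k\le u_k(G)$, it suffices to increase $\Psi$ in polynomial time whenever some good $g$ is unallocated.

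If no bundle is $k$-poor, increase $t_k$ by one. This preserves the marking and increases $\Psi$. We may thus choose a $k$-poor bundle $P_k$ for each $k$. If $P_k$ is unmarked, it is held by side $k$, and we choose a trim desired set $Z_k\subseteq P_k\cup\{g\}$. Consider the following moves for side $k$.

- **C1.** Suppose that $P_k$ is marked and $f_{\bar k}\ge1$. If side $k$ holds $P_k$, exchange it for a marked bundle of side $\bar k$. Then unmark $P_k$.
- **C2.** Suppose that $P_k$ is unmarked and $u_k(Z_k)>t_k$. Replace $P_k$ by $Z_k$, and mark $Z_k$ exactly if $u_{\bar k}(Z_k)>t_{\bar k}$.
- **C3.** Suppose that $P_k$ is unmarked, $u_k(Z_k)\le t_k$ and $f_{\bar k}\ge1$. Then $u_{\bar k}(Z_k)>t_{\bar k}$. Discard $P_k$, move a marked bundle from side $\bar k$ to side $k$, and give $Z_k$ unmarked to side $\bar k$.

Each move preserves (M1), (M2) and the number of bundles on each side. Each removes the pair $(P_k,k)$ from the count in $\Psi$ and adds no pair. The change in $(f_k,f_{\bar k})$ is $(0,-1)$ for C1, either $(0,0)$ or $(1,0)$ for C2, and $(1,-1)$ for C3. It remains to preserve (M3).

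**Case 1: for some $k$, we have $f_k<(q+1)\ell_k$ and $f_{\bar k}>q\ell_{\bar k}$.** Then $f_{\bar k}\ge1$, so one of the three moves applies to side $k$. It preserves (M3) with the same $q$.

**Case 2: there is no such $k$.** Then $f_1=(q+1)\ell_1$ or $f_2=q\ell_2$. Also, $f_2=(q+1)\ell_2$ or $f_1=q\ell_1$. Hence $(f_1,f_2)=(s\ell_1,s\ell_2)$ for some $s\in\{q,q+1\}$.

If some $P_k$ is marked, then $s\ge1$, so C1 applies and (M3) holds afterwards with $s-1$ in place of $q$. If C2 applies to some side, then (M3) holds afterwards with $s$.

Otherwise, both $P_k$ are unmarked and both $Z_k$ satisfy $u_k(Z_k)\le t_k$. By (M1), Lemma 3.3 applies. Replace each $P_k$ by the unmarked bundle $Y_k$. This increases $\Psi$ and leaves $f_1,f_2$ unchanged. ∎

**Theorem 3.10.** *Suppose that all groups have the same size, that valuations are group-common and additive, and that at most two distinct valuations occur. Then there is a complete allocation that is $i$-EFX and $g$-WEF1. For integer values, it can be computed in pseudo-polynomial time.*

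*Proof.* By Lemma 3.2, we may use the marking from Proposition 3.9. Write $f_k=q\ell_k+r_k$ with $0\le r_k\le\ell_k$. Call $r_k$ of the groups of side $k$ *early*, and order all groups so that the early ones come first. Distribute whole bundles in two phases, with each group choosing a favourite available bundle whenever it picks.

1. All groups divide the marked bundles by round robin in this order.
2. For each $k$, the groups of side $k$ divide that side's unmarked bundles by round robin in the reverse order.

There are $q\ell+r_1+r_2$ marked bundles, so early groups receive $q+1$ of them and the others receive $q$. Side $k$ has $(w-q)\ell_k-r_k$ unmarked bundles. Its early groups pick last, so they receive $w-q-1$ of these and its other groups receive $w-q$. Every group thus receives $w$ bundles, which it gives to its members. By (M1) and (M2), all of them meet the group's threshold, so the allocation is $i$-EFX.

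Let $T$ be a group of side $k$, and let $T'$ be another group. Denote their sets of goods by $B$ and $B'$. Define the *excess* of a bundle by $e(X)=\max\{u_k(X)-t_k,0\}$, and let $E$ and $E'$ be the total excesses of the bundles of $T$ and $T'$. Then
$$u_k(B)=wt_k+E,\qquad u_k(B')\le wt_k+E'.$$

Group $T$ always picks an available bundle of greatest excess. Consider a round robin in which both groups take part. If $T$ precedes $T'$, comparing their $j$-th picks shows that $T$ collects at least as much excess. If $T$ follows $T'$, comparing the $j$-th pick of $T$ with the $(j+1)$-st pick of $T'$ shows that $T$ falls short by at most the excess of the first pick of $T'$.

If $T'$ is on side $k$, then $T$ precedes it in one of the two phases. If $T'$ is on the other side, its unmarked bundles have excess zero by (M1). In both cases $T$ falls short in at most one phase. Consequently, either $u_k(B)\ge u_k(B')$, or some bundle $X$ of $T'$ satisfies
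$$0<u_k(B')-u_k(B)\le E'-E\le e(X).$$
In the latter case $X$ is nonempty, and (1) gives $e(X)\le u_k(g)$ for any $g\in X$. Since the weights are equal, this proves $g$-WEF1. ∎

### 3.4 Arbitrary Groups

A complete allocation for arbitrary groups would, by taking singleton groups, settle the existence of EFX allocations for additive valuations. If an unenvied pool is allowed, however, the method of Chaudhury et al. [2021] can be made to respect the order of turns.

**Theorem 3.11.** *For any number of groups of arbitrary sizes with group-common additive valuations, there is a possibly incomplete allocation that is $i$-EFX and $g$-WEF1, and in which no agent strictly prefers the set of all unallocated goods to her own bundle.*

*Proof.* Keep exactly one bundle on each turn, initially empty. Let $t_k$ be the smallest $u_k$-value of a bundle on a turn of $T_k$. We maintain two properties: all bundles are trim, and the owner of each turn values the bundle on it at least as much as every bundle on a later turn.

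While the set of unallocated goods is desired, take a trim desired subset $Z$ and carry it along all $n$ turns. At each turn, the owner swaps if it strictly prefers the carried bundle. The bundle left over at the end becomes unallocated.

No turn loses value, so thresholds do not fall and all bundles remain trim. The second property is preserved by the argument for (S2) in Lemma 3.6. Some turn strictly gains: otherwise $Z$ would pass every turn, although $u_k(Z)>t_k$ for some $k$. As there are finitely many allocations, the process stops. The allocation is then $i$-EFX, and no agent envies the unallocated goods.

For $k\ne k'$, let $X_r$ be the bundle on the $r$-th turn of $T_k$, and let $X_s'$ be the bundle on the $s$-th turn of $T_{k'}$. Lemma 3.4, with $c_r=u_k(X_r)-t_k$ and $d_s=u_k(X_s')-t_k$, gives
$$\frac{u_k(B_k)}{w_k}\ge\frac{u_k(B_{k'})-d_1}{w_{k'}}.$$
Either $d_1\le0$, or $X_1'$ is nonempty and (1) bounds $d_1$ by the value of any of its goods. ∎

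## 4 Conclusions and Future Work

For two groups with group-common additive valuations, EFX between individuals can always be combined with WEF1 between the groups, with every good allocated. The same is true for any number of equal-size groups that use at most two such valuations.

Several questions remain open. Our complete allocations do not cover three or more groups of unequal sizes with two valuations, where the slack certified by a failed attempt may lie in the wrong group. The case of three groups with three valuations is also natural, since EFX allocations are known to exist there. Finally, we do not know whether the allocations in Theorems 3.8 and 3.10 can be found in polynomial time.
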